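# One Test Function Suffices: A Short Proof of the Error Bounds for Deep Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Li, Tang, Wang and Zhou gave an oracle inequality for finite-horizon batch Q-learning over arbitrary bounded hypothesis spaces, and deduced generalization bounds for deep Q-learning from it. We prove the inequality from scratch with one symmetrization, one explicit quadratic test function and one backward induction. The proof needs no tail bound, contraction principle, localization or sample splitting. It gives explicit constants and reduces the weight of stage $t$ from order $(3\mu)^{t-1}$ to $(3\sqrt\mu)^t$, where $1/\mu$ bounds the action probabilities from below. The exception is the first stage, where the original statement omits a factor $\sqrt\mu$ that we show to be necessary. We also give complete proofs of the resulting rates for spatially sparse Q-functions that are piecewise constant or piecewise smooth.

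**Index Terms:** batch Q-learning, oracle inequality, deep nets, generalization error, offset symmetrization.

## 1 Introduction

Batch Q-learning solves a $T$-stage decision problem by $T$ least squares fits, working backward from the last stage. Lin et al. [1] bound the loss of the resulting policy by the approximation errors and empirical covering numbers of the hypothesis spaces. This oracle inequality [1, Theorem 1] is the main theorem of that paper. Its two rates for deep nets [1, Theorems 4 and 5] come from inserting network estimates into it.

### 1.1 Problem formulation

Three features make the inequality harder than an ordinary regression bound. The responses at each stage are computed from the same sample that is used to fit them. The hypothesis spaces need not be convex, contain the optimal Q-functions, or be closed under the Bellman operator. Finally, the squared errors must decay like $1/m$ rather than $1/\sqrt m$ in the sample size $m$.

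◇ **Question 1.** How little probability theory is needed to handle all three features?

◇ **Question 2.** Can the rates for deep nets be derived just as directly?

### 1.2 Our contributions

• *Oracle inequality.* For numbers $|f|,|h|\le2$ and $|y|\le3$, the polynomial $\phi=(f-h)(5f+7h-12y)/60^2$ satisfies
$$
600(\phi+\phi^2)\le(f-y)^2-(h-y)^2,\qquad
900(\phi-\phi^2)\ge(f-h)^2-3(f-h)(y-h).
$$
Least squares makes the first right-hand side nonpositive on the sample. The second controls the distance from the estimator $f$ to any comparator $h$. A single symmetrization passes from the sample mean of $\phi+\phi^2$ to the population mean of $\phi-\phi^2$.

• *Rates for deep Q-learning.* We prove the capacity and approximation estimates as well. Apart from textbook facts, the only result quoted in any proof is Warren's bound on the sign patterns of polynomials.

• *Repairs.* The inequality in [1] is false without an extra $\sqrt\mu$ in one term (Proposition 1). The hypotheses of its two network theorems cannot all hold at once, so we prove those rates under relaxed, consistent hypotheses. Section 5 lists the differences.

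### 1.3 Organization

Section 2 discusses earlier work. Section 3 states the oracle inequality, Section 4 the network estimates, and Section 5 the resulting rates. Section 6 concludes. All proofs are in the supplementary material that follows, whose Part A is the entire proof of the main theorem.

## 2 Related work

The setting, and the use of a lower bound on action probabilities to control maxima over actions, go back to Murphy [2]. The analysis in [1] is described there as resting on an error decomposition and a concentration inequality developed for Q-learning. Its proofs are in a supplement that we have not seen, so our comparison with [1] relies on that description. A decomposition into approximation, sample and multistage errors appears for kernel Q-learning in [3].

There are several established routes to fast rates. The textbook one proves a uniform relative deviation inequality and integrates its tail [4, Chap. 11]. Chen and Jiang [5] apply Bernstein's inequality to finite classes, and Duan, Jin and Li [6] use local Rademacher complexities. Both assume approximate Bellman completeness. Another route bounds the noise term and then separately transfers empirical norms to population norms; see [7, Lemma 15] for a recent instance.

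The closest method is the offset Rademacher complexity of Liang, Rakhlin and Sridharan [8]. It was developed further in [9] and applied to Q-function estimation in [10]. Our Lemma 2 is their symmetrization and finite-class bound, and we claim no novelty for it. The argument of [8, Theorem 3] splits the excess loss into a multiplier process and a quadratic process and applies a contraction argument to each. For nonconvex classes it also changes the estimator. Our test function removes the split and both contractions, and it applies to plain least squares. Its two inequalities are pointwise in the response, so the response may depend on the sample.

The network arguments also use known ideas. Counting sign patterns layer by layer is from [11], [12]. Localizing a cube with two hidden layers, and the resulting gain from sparseness, are from [13]. Multiplication by sawtooth functions is due to Yarotsky [14], with fixed-depth versions in [15], [16]. Retrieving local Taylor coefficients before multiplying follows [16].

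## 3 Oracle Inequality for Q-learning

### 3.1 RL and Q-learning

A trajectory is $Z=(S_1,A_1,\dots,S_T,A_T,S_{T+1})$. Write $X_t=(S_1,A_1,\dots,A_{t-1},S_t)$ for the history at stage $t$. Given $X_t=x$, action $a$ is taken with probability $p_t(a\mid x)$. The next state may depend on all of $(X_t,A_t)$, and the reward $R_t$ is a function of $X_{t+1}$.

The data $D$ consist of $m$ independent copies $Z_1,\dots,Z_m$ of $Z$. We write $P$ for expectation over $Z$, $\mathbb E_m$ for the sample mean, and $P_t$ for the law of $(X_t,A_t)$. As usual, all suprema and selections are assumed measurable.

Let $V_{\pi,t}(x)$ be the expected reward collected by a policy $\pi$ from stage $t$ on, and let $V_t^*(x)$ be its optimal value. For a function $g$ of the next history and action, put
$$Y_g=R_t+\max_a g(X_{t+1},a).$$
The optimal Q-functions satisfy $Q^*_{T+1}=0$ and the Bellman equations
$$
Q_t^*(X_t,A_t)=E\big[Y_{Q^*_{t+1}}\mid X_t,A_t\big],\qquad V_t^*(x)=\max_aQ_t^*(x,a).\tag{1}
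$$

Given hypothesis spaces $\mathcal Q_1,\dots,\mathcal Q_T$ and $\mathcal Q_{T+1}=\{0\}$, Q-learning sets $\hat Q_{T+1}=0$. For $t=T,\dots,1$ it then chooses
$$
\hat Q_t\in\arg\min_{f\in\mathcal Q_t}\mathbb E_m\big(f(X_t,A_t)-Y_{\hat Q_{t+1}}\big)^2,\qquad
\hat\pi_t(x)\in\arg\max_a\hat Q_t(x,a).\tag{2}
$$
Its generalization error is $\mathcal E=E[V_1^*(S_1)-V_{\hat\pi,1}(S_1)]$.

### 3.2 Oracle inequality for Q-learning

We make the same two assumptions as [1, Theorem 1].

**Assumption 1:** There is $\mu\ge1$ such that $p_t(a\mid x)\ge1/\mu$ for every $t$, every history $x$ and every available action $a$.

**Assumption 2:** There is $U>0$ such that $|R_t|\le U$ for every $t$.

The available actions may depend on $x$. There are at most $\mu$ of them, and every maximum over $a$ ranges over them.

Let $\mathcal N_1(\epsilon,\mathcal G)$ be the least $N$ such that, for any $m$ points, the vectors of values of functions in $\mathcal G$ at those points are covered by $N$ balls of radius $\epsilon$ in the norm $\frac1m\sum_i|v_i|$. If $\mathcal G$ takes values in an interval, we clip the centers to that interval.

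**Theorem 1:** Suppose Assumptions 1 and 2 hold and each $\mathcal Q_t$ is uniformly bounded by $2U$. For arbitrary $\beta_t>0$, define
$$
\alpha_t=\inf_{h\in\mathcal Q_t}\|h-Q_t^*\|_{L^2(P_t)},\qquad
\gamma_t=\Big(U\beta_t+\frac{U^2\log\mathcal N_1(\beta_t,\mathcal Q_t)}m\Big)^{1/2}.
$$
Then
$$
\mathcal E\le\sum_{t=1}^T(3\sqrt\mu)^t\,(4\alpha_t+40\gamma_t).\tag{3}
$$

To compare this with [1], put
$$
\Lambda_j=\Big(\alpha_j^2+\beta_j+\frac1m+\frac{e^{-\beta_jm}}m\big(\mathcal N_1(\beta_j,\mathcal Q_j)+\mathcal N_1(\beta_j,\mathcal Q_{j+1})\big)\Big)^{1/2}.
$$
The inequality printed there is $\mathcal E\le C\sum_{t=1}^T\sum_{j=t}^T(3\mu)^{j-t}\Lambda_j$, with $C$ depending only on $U$. We have taken its second constant $C'$ to be $1$; any other value only rescales $\beta_j$ and $C$.

**Corollary 1:** Let $\omega_1=\sqrt\mu$ and $\omega_j=(3\mu)^{j-1}$ for $j\ge2$. Under the hypotheses of Theorem 1,
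$$\mathcal E\le132(1+U)\sum_{j=1}^T\omega_j\Lambda_j.$$

Thus the terms with $t=1$ in the double sum already suffice, once the single term $t=j=1$ is multiplied by $\sqrt\mu$. That change cannot be avoided.

**Proposition 1:** For every $m$ and every learning rule, there is a problem with $T=U=1$ and $\mu=2m$, and a two-element class $\mathcal Q_1\ni Q_1^*$, such that $\mathcal E\ge1/4$, whereas $\Lambda_1\le\sqrt{10/\mu}$ for $\beta_1=1/m$.

## 4 Deep Nets in Approximating Optimal Q-functions

### 4.1 A priori information for optimal Q-functions

The *$N$-grid* partitions $[0,1]^d$ into $N^d$ cells. Each cell is a product of intervals $[i/N,(i+1)/N)$, with the last interval closed. A function is *$s$-sparse* if it vanishes outside a union $\Omega$ of $s$ cells. It is *piecewise constant* if it is constant on each cell.

Write $r=u+v$ with $u\in\mathbb N_0$ and $0<v\le1$. A function is *piecewise $(r,c_0)$-smooth* if on each cell it is $u$ times differentiable and its partial derivatives of order $u$ are $v$-Hölder with constant $c_0$.

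### 4.2 Capacity of deep nets

We use feedforward nets with activation $\sigma(x)=\max\{x,0\}$ and a linear output. A *structure* specifies the layers, fixes some weights and biases (most of them at zero), and leaves the others free in $\mathbb R$. Its *size* $W$ is the larger of the number of free parameters and the largest width. Its *hypothesis space* $\mathcal H$ consists of the functions it realizes that are bounded by $2U$ on $[0,1]^d$.

**Lemma 1:** A structure with $L$ hidden layers and size $W$ satisfies
$$\log\mathcal N_1(U/m,\mathcal H)\le(L+1)W\log\big(55m^2(L+1)\big).$$

### 4.3 Approximation capability of deep nets

In the next two theorems, $\nu$ is an arbitrary probability measure on $[0,1]^d$.

**Theorem 2:** For $N\ge2$ there is a structure with $L=2$ and $W\le5N^d$ such that
$$\inf_{h\in\mathcal H}\|h-f\|_{L^2(\nu)}=0$$
for every $f$ that is piecewise constant on the $N$-grid and bounded by $2U$.

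**Theorem 3:** Let $K$ be a multiple of $N$. There is a structure with $L=u(2\lceil r/(2d)\rceil+1)+3$ and $W\le CK^d$ such that
$$\inf_{h\in\mathcal H}\|h-f\|_{L^2(\nu)}\le CK^{-r}\nu(\Omega)^{1/2}$$
for every $f$ that is piecewise $(r,c_0)$-smooth on the $N$-grid, bounded by $2U$, and zero outside a union $\Omega$ of cells. Here $C$ depends only on $r,d,c_0,U$.

These structures are no deeper than those asserted in [1, Theorems 2 and 3]. They have the same order of free parameters, with $n=(K/N)^d$ in the notation used there.

## 5 Power of Depth in Deep Q-Learning

### 5.1 Learning schemes and assumptions

**Assumption 3:** The history–action pairs at stage $t$ lie in $[0,1]^{d_t}$, and $Q_t^*$ is given by a function on that cube bounded by $2U$.

The bound on $Q_t^*$ is also used in [1], where it is said to follow from Assumption 2. It does not follow, as $R_t\equiv U$ and $T=3$ show, so we assume it. Theorem 1 does not need it.

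The network theorems of [1] further assume that the action set is a whole cube and that $P_t$ has finite distortion relative to Lebesgue measure. Both conditions contradict Assumption 1, which allows finitely many actions per history and so makes $P_t$ singular. Reading $p_t$ as a density does not help, because the oracle inequality is then false (Part B). We therefore impose neither condition, and keep only one consequence of finite distortion in Corollary 2.

### 5.2 Power of depth in deep Q-learning

Suppose that Assumptions 1–3 hold and $m\ge2$.

**Theorem 4:** Let $Q_t^*$ be piecewise constant on the $N_t$-grid, $N_t\ge2$, and let $\mathcal Q_t$ be the space of Theorem 2. Then, for an absolute constant $C$,
$$\mathcal E\le CU\Big(\frac{\log m}m\Big)^{1/2}\sum_{t=1}^T(3\sqrt\mu)^tN_t^{d_t/2}.$$

Since $(3\sqrt\mu)^t\le3\omega_t$, this gives [1, Theorem 4] with the corrected first weight, and without its factors for distortion and $\log N_j$. (We read $N_t$ in the inner sum there as $N_j$.)

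**Theorem 5:** Let $Q_t^*$ be piecewise $(r_t,c_0)$-smooth on the $N_t$-grid and vanish outside a union $\Omega_t$ of $s_t$ cells. For $n_t\ge1$, let $\mathcal Q_t$ be the space of Theorem 3 with $K=N_t\lfloor n_t^{1/d_t}\rfloor$. For $0<n_t<1$, let $\mathcal Q_t=\{0\}$. Then
$$
\mathcal E\le\sum_{t=1}^TC_t(3\sqrt\mu)^t\Big[n_t^{-r_t/d_t}P_t(\Omega_t)^{1/2}+\Big(\frac{n_tN_t^{d_t}\log m}m\Big)^{1/2}\Big],
$$
where $C_t$ depends only on $r_t,d_t,c_0,U$.

We understand distortion at most $J$ to mean $\|f\|_{L^2(P_t)}\le J\|f\|_{L^p}$ for all $f$. The arrow in [1, Assumption 5] points the other way, but the example given there, the uniform law with any $p\ge2$, requires this direction. Testing on $f=1$ and on the indicator of $\Omega_t$ gives
$$
J\ge1,\qquad P_t(\Omega_t)^{1/2}\le J\,(s_tN_t^{-d_t})^{1/p}.\tag{4}
$$
Unlike the full condition, (4) is compatible with Assumption 1.

**Corollary 2:** In Theorem 5, assume (4) for some $p\ge1$. Put $\bar d_t=\max\{d_t,d_{t+1}\}$, with $\bar d_T=d_T$, and choose
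$$n_t=\big(ms_t^2N_t^{-\bar d_t-2d_t/p}\big)^{d_t/(2r_t+d_t)}.$$
Then
$$
\mathcal E\le6J\sqrt{\log m}\,\sum_{t=1}^TC_t\,\omega_t\,m^{-\frac{r_t}{2r_t+d_t}}\,s_t^{\frac{d_t}{2r_t+d_t}}\,N_t^{\frac{pr_t\bar d_t-d_t^2}{p(2r_t+d_t)}}.
$$

This is the rate of [1, Theorem 5] for the same $n_t$, with the corrected first weight and with $\sqrt{\log m}$ in place of $\log(mN_t)$. One difference remains. That theorem displays a factor $\bar d_t^{3/2}$ and lists only $r,p,U$ as arguments of its constant. Our $C_t$ depends on $c_0$ and on the dimension, as the constant in [1, Theorem 3] is allowed to, and we do not claim the exponent $3/2$.

## 6 Conclusion

◇ **Answer to Question 1.** One symmetrization and the inequality $\cosh x\le e^{x^2/2}$ are enough. The test function accommodates misspecification and nonconvexity, and letting its response vary accommodates the reuse of data.

◇ **Answer to Question 2.** Yes. Sign patterns give the covering numbers without passing through pseudo-dimension. Cell indicators that converge at every point give the approximation bounds for every sampling law.

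---

# Supplementary Material

## A. Proof of the oracle inequality

**Lemma 2** (cf. [8])**:** Let $\Phi$ be a class of functions of $Z$ with values in $[-1,1]$. For every $\epsilon>0$,
$$
E\sup_{\phi\in\Phi}\big[P(\phi-\phi^2)-\mathbb E_m(\phi+\phi^2)\big]\le6\epsilon+\frac{\log\mathcal N_1(\epsilon,\Phi)}m.
$$

*Proof.* Let $Z_1',\dots,Z_m'$ be an independent copy of the sample. By Jensen's inequality, the left side is at most
$$
E\sup_\phi\frac1m\sum_i\big[\phi(Z_i')-\phi(Z_i)-\phi(Z_i')^2-\phi(Z_i)^2\big].
$$
Exchanging $Z_i$ and $Z_i'$ negates the difference and preserves the sum of squares. We may therefore multiply the differences by independent uniform signs $\eta_i$. Separating the two samples gives the upper bound
$$
2E\sup_\phi\frac1m\sum_i\big[\eta_i\phi(Z_i)-\phi(Z_i)^2\big].
$$

Condition on the sample, and take an $\epsilon$-cover $\mathcal V\subset[-1,1]^m$ of cardinality at most $\mathcal N_1(\epsilon,\Phi)$. The maps $x\mapsto\pm x-x^2$ are 3-Lipschitz on $[-1,1]$, so passing to $\mathcal V$ costs at most $6\epsilon$. By Jensen's inequality and $\cosh x\le e^{x^2/2}$,
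$$
2E_\eta\max_{v\in\mathcal V}\sum_i(\eta_iv_i-v_i^2)
\le\log\sum_{v\in\mathcal V}\prod_i\cosh(2v_i)e^{-2v_i^2}\le\log|\mathcal V|.\qquad\blacksquare
$$

**Proof of Theorem 1.** Dividing the rewards, the functions and the $\beta_t$ by $U$, we may assume $U=1$. We may also assume that every $\mathcal N_t:=\mathcal N_1(\beta_t,\mathcal Q_t)$ is finite. Put $\beta_{T+1}=\gamma_{T+1}=0$ and $\mathcal N_{T+1}=1$.

Let $\|\cdot\|$ be the $L^2$ norm over both $D$ and an independent trajectory $Z$. Functions at stage $t$ are evaluated at $(X_t,A_t)$ unless stated otherwise. Put $e_t=\|\hat Q_t-Q_t^*\|$.

Assumption 1 gives $\max_aF(x,a)^2\le\mu\sum_ap_t(a\mid x)F(x,a)^2$. Hence, even when $F$ depends on $D$,
$$
\big\|\max_a|F(X_t,a)|\big\|\le\sqrt\mu\,\|F\|.\tag{5}
$$

*Step 1: the test function.* Fix $t$ and $h\in\mathcal Q_t$. Let $\Phi$ consist of the functions
$$
\phi=\frac{(f-h)(5f+7h-12Y_g)}{60^2},\qquad f\in\mathcal Q_t,\ g\in\mathcal Q_{t+1}.
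$$
Since $|f|,|h|\le2$ and $|Y_g|\le3$, the second factor is at most $60$ in absolute value. Thus $\phi^2\le(f-h)^2/60^2\le1$. Adding and subtracting this bound gives
$$
600(\phi+\phi^2)\le(f-Y_g)^2-(h-Y_g)^2,\tag{6}
$$
$$
900(\phi-\phi^2)\ge(f-h)^2-3(f-h)(Y_g-h).\tag{7}
$$

*Step 2: its covering number.* Fix $m$ trajectories. If $t<T$, list the actions available at each of the $m$ histories $X_{t+1}$ in $k=\lfloor\mu\rfloor$ slots, repeating actions if necessary. Each slot gives $m$ history–action pairs, on which we take a $\beta_{t+1}$-cover of $\mathcal Q_{t+1}$.

Choose one center per slot and take the coordinatewise maximum. Since $|\max_lb_l-\max_lb_l'|\le\sum_l|b_l-b_l'|$, this covers the responses $Y_g$ to accuracy $\mu\beta_{t+1}$ with at most $\mathcal N_{t+1}^{\mu}$ vectors. The same conclusion is trivial for $t=T$.

The numerator of $\phi$ has partial derivatives $10f+2h-12Y_g$ in $f$ and $-12(f-h)$ in $Y_g$. Both are at most $60$ in absolute value. Therefore $\mathcal N_1(\epsilon,\Phi)\le\mathcal N_t\mathcal N_{t+1}^\mu$ for $\epsilon=(\beta_t+\mu\beta_{t+1})/60$, and the right side of Lemma 2 is at most $\gamma_t^2+\mu\gamma_{t+1}^2$.

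*Step 3: one stage.* Take $f=\hat Q_t$ and $g=\hat Q_{t+1}$, and write $w=\hat Q_t-h$. By (2) and (6), $\mathbb E_m(\phi+\phi^2)\le0$. Lemma 2 and (7) now give
$$
\|w\|^2\le3E\big[w(Y_{\hat Q_{t+1}}-h)\big]+900(\gamma_t^2+\mu\gamma_{t+1}^2).
$$
Since $w$ is a function of $(D,X_t,A_t)$, equation (1), Cauchy–Schwarz and (5) give
$$
E\big[w(Y_{\hat Q_{t+1}}-h)\big]
=E\big[w(Q_t^*-h)\big]+E\big[w(Y_{\hat Q_{t+1}}-Y_{Q^*_{t+1}})\big]
\le\|w\|\big(\|Q_t^*-h\|+\sqrt\mu\,e_{t+1}\big).
$$
For nonnegative numbers, $x^2\le bx+c^2$ implies $x\le b+c$. Hence
$$\|w\|\le3\|Q_t^*-h\|+3\sqrt\mu\,e_{t+1}+30\gamma_t+30\sqrt\mu\,\gamma_{t+1}.$$
Use $e_t\le\|w\|+\|Q_t^*-h\|$ and take the infimum over $h$. With $\delta_t=4\alpha_t+40\gamma_t$, we obtain
$$
e_t+10\gamma_t\le\delta_t+3\sqrt\mu\,(e_{t+1}+10\gamma_{t+1}).\tag{8}
$$

*Step 4: backward induction.* Let $\Delta_t=V_t^*(X_t)-V_{\hat\pi,t}(X_t)\ge0$, with $\Delta_{T+1}=0$. Let $G_t(x,a)=E[\Delta_{t+1}\mid D,X_t=x,A_t=a]$.

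For $a=\hat\pi_t(x)$, equation (1) gives $V_{\hat\pi,t}(x)=Q_t^*(x,a)-G_t(x,a)$. This action maximizes $\hat Q_t(x,\cdot)$, so
$$
\Delta_t\le2\max_a|(\hat Q_t-Q_t^*)(X_t,a)|+\max_aG_t(X_t,a).
$$
By (5) and conditional Jensen,
$$
\|\Delta_t\|\le\sqrt\mu\,(2e_t+\|\Delta_{t+1}\|).\tag{9}
$$

Define $B_{T+1}=0$ and $B_t=3\sqrt\mu\,(\delta_t+B_{t+1})$. We claim that both $3\sqrt\mu\,(e_t+10\gamma_t)$ and $\|\Delta_t\|$ are at most $B_t$. This holds at $T+1$. If it holds at $t+1$, then (8) gives $e_t+10\gamma_t\le\delta_t+B_{t+1}$, which is the first bound. Then (9) gives $\|\Delta_t\|\le\sqrt\mu\,(2\delta_t+3B_{t+1})\le B_t$.

Consequently $\mathcal E\le\|\Delta_1\|\le B_1=\sum_t(3\sqrt\mu)^t\delta_t$. ∎

*Remark.* The minimum in (2) need not be attained. Minimizing to within $U\beta_t$ replaces $\mathbb E_m(\phi+\phi^2)\le0$ by $\mathbb E_m(\phi+\phi^2)\le\beta_t/600$ when $U=1$. The slack at the end of Step 2 absorbs this, so (3) is unchanged.

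## B. Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** Applying $\log x\le x$ to $x=\mathcal N_1(\beta_j,\mathcal Q_j)e^{-\beta_jm}$ gives $\gamma_j^2\le(U+U^2)\Lambda_j^2$. Hence $4\alpha_j+40\gamma_j\le44(1+U)\Lambda_j$. Also $(3\sqrt\mu)^j\le3\omega_j$, because $j/2\le j-1$ for $j\ge2$. Insert both bounds in (3). ∎

**Proof of Proposition 1.** Take one state and $\mu=2m$ equally likely actions, and fix one action $a_0$. Let $\mathcal Q_1=\{\pm1_{a=a_0}\}$, and consider the two problems whose rewards are these two functions. In both, $\alpha_1=0$ and $\Lambda_1^2\le5/m=10/\mu$.

With probability at least $1/2$, the action $a_0$ is absent from the sample, and the data are then the same in both problems. Whichever action is chosen, its losses in the two problems sum to $1$. So one of the problems has $\mathcal E\ge1/4$. ∎

If $a_0$ lies alone in a cell of the 2-grid, both rewards are 1-sparse and piecewise constant. The first weight in Section 5 therefore cannot be independent of $\mu$ either.

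If $p_t$ is read as a density, take uniform actions on $[0,1]$ and rewards $\pm1_{[0,1/(2m)]}$. The same argument gives $\mathcal E\ge1/4$ with $\mu=1$, although $\Lambda_1\to0$ as $m\to\infty$.

## C. Proofs of the network estimates

We use Warren's bound in the form of [11, Lemma 1] and [17, Theorem 8.3]. If $p_1,\dots,p_k$ are real polynomials of degree at most $l\ge1$ in $W\le k$ variables, then the vector $(1_{p_i(\theta)>0})_{i\le k}$ takes at most $2(2ekl/W)^W$ values as $\theta$ ranges over $\mathbb R^W$.

**Proof of Lemma 1.** Fix $m$ inputs. Append a layer with preactivations $h(x)-jU/m$ for the integers $|j|\le2m$, where $h$ is the output of the net.

Once all signs in the layers before layer $l$ are fixed at all inputs, the preactivations in layer $l$ are fixed polynomials of degree at most $l\le L+1$ in the free parameters. There are at most $5m^2W$ of them. Pad to exactly that many polynomials and to $W$ variables. Warren's bound then shows that each of the $L+1$ layers multiplies the number of sign patterns by at most
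$$2\big(10em^2(L+1)\big)^W\le\big(55m^2(L+1)\big)^W.$$
Two members of $\mathcal H$ with the same signs in the appended layer differ by at most $U/m$ at each input. One representative per pattern is therefore a cover. ∎

**Proof of Theorem 2.** For $\tau>0$ and a grid interval $I=[a,b)$, put
$$\rho_I(\xi)=\sigma\Big(\frac{a-\xi}\tau\Big)+\sigma\Big(\frac{\xi-b}\tau+2\Big).$$
For the last interval, omit the second term. For a cell $B=I_1\times\dots\times I_d$, put
$$\chi_B(x)=\sigma\Big(1-\sum_i\rho_{I_i}(x_i)\Big)\in[0,1].$$

The inequality $\rho_I(\xi)<1$ forces $a-\tau<\xi<b-\tau$, with no upper restriction for the last interval. So at each point at most one $\chi_B$ is nonzero. For each fixed $x\in B$, we have $\chi_B(x)=1$ once $\tau$ is small.

Let $f_B$ be the value of $f$ on $B$. Then $h_\tau=\sum_Bf_B\chi_B$ is bounded by $2U$, and at each point it equals $f$ for all small $\tau$. Dominated convergence gives $\|h_\tau-f\|_{L^2(\nu)}\to0$.

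The two hidden layers have at most $2dN$ and $N^d$ units. Leave free the slope and bias of each first-layer unit, and the output weights. Then $W\le4dN+N^d\le5N^d$. ∎

**Proof of Theorem 3.** *Multiplication.* Put $q=K^d$, $\ell=\lceil r/(2d)\rceil$ and $\psi(x)=x(1-x)$. Let $z$ and $g$ be the piecewise linear functions on $[0,1]$ with knots $j/q$ and values $z(j/q)=j\bmod2$ and $g(j/q)=\psi(j/q)$. Then
$$\psi=g+q^{-2}\,\psi\circ z,$$
because between consecutive knots both sides are quadratics with the same leading coefficient and end values. Writing $z_i$ for the $i$-th iterate of $z$, we get
$$
S(x):=x-\sum_{i=0}^{\ell-1}q^{-2i}g(z_i(x))=x^2+q^{-2\ell}\psi(z_\ell(x)).
$$
In particular $0\le S\le1$ and $0\le S(x)-x^2\le K^{-r}$. For $a,b\in[-1,1]$, the operation
$$a\otimes b=S(|a+b|/2)-S(|a-b|/2)$$
therefore satisfies
$$
|a\otimes b|\le1,\qquad|a\otimes b-ab|\le K^{-r},\qquad0\otimes b=0.\tag{10}
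$$

The absolute values take one layer. Both $z$ and $g$ are linear combinations of the $q$ functions $\sigma(x-j/q)$, $0\le j<q$. Each iteration thus takes one layer for these functions and one to collect the new iterate and the running sum. Values are carried forward by $x=\sigma(x)-\sigma(-x)$. So $\otimes$ uses $2\ell+1$ layers and $O(q\ell)$ units and weights.

*Local polynomials.* On a cell $B$ of the $K$-grid with lower corner $\zeta_B$, put $y=K(x-\zeta_B)\in[0,1]^d$. Taylor's formula at the center of $B$ gives
$$
\Big|f(x)-\sum_{|\mathbf k|\le u}c_{\mathbf k,B}\,y^{\mathbf k}\Big|\le CK^{-r}\qquad(x\in B),
$$
with all coefficients zero when $B\not\subset\Omega$. The polynomial is bounded by $2U+C$ on $[0,1]^d$. By equivalence of norms on polynomials of degree at most $u$, we have $|c_{\mathbf k,B}|\le M$ for some $M=M(r,d,c_0,U)$.

*The net.* The coordinates of $\zeta_B$ and the numbers $c_{\mathbf k,B}/M$ are piecewise constant functions of $x$ on the $K$-grid. Use the two layers from the proof of Theorem 2 to compute them, and carry $x$ along. At each fixed $x$, this gives $y$ and every $c_{\mathbf k,B}/M$ exactly once $\tau$ is small.

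For each $\mathbf k$, start with $c_{\mathbf k,B}/M$ and multiply by the factors of $y^{\mathbf k}$ one at a time, using $\otimes$. By (10), the result is within $uK^{-r}$ of $c_{\mathbf k,B}y^{\mathbf k}/M$, and it vanishes if the coefficient does. Let $\xi$ be $M$ times the sum of these results. The last layer clips $\xi$ to $[-2U,2U]$:
$$h_\tau=\sigma(\xi+2U)-\sigma(\xi-2U)-\sigma(2U).$$

The net has $2+u(2\ell+1)+1$ hidden layers. The number of multiplications depends only on $r$ and $d$, so it uses at most $CK^d$ units, weights and biases. We leave those weights and biases free. Their positions do not depend on $f$.

We have $h_\tau\in\mathcal H$ for every $\tau$. At each $x$, $|h_\tau(x)-f(x)|\le CK^{-r}1_\Omega(x)$ for all small $\tau$. Since $|h_\tau-f|\le4U$, the reverse Fatou lemma finishes the proof. ∎

## D. Proofs of the generalization bounds

Take $\beta_t=U/m$. By Lemma 1, for $m\ge2$ and an absolute constant $C$,
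$$
\gamma_t\le CU\big(LW\log(mL)/m\big)^{1/2}.\tag{11}
$$

**Proof of Theorem 4.** Theorem 2 gives $\alpha_t=0$, $L=2$ and $W\le5N_t^{d_t}$. Insert (11) in (3). ∎

The bound persists if $\tau$ is fixed at a sufficiently small value instead of being trained. The hypothesis space then only shrinks, and $\alpha_t\le U/\sqrt m$ for small $\tau$.

**Proof of Theorem 5.** If $n_t\ge1$, then $K\ge n_t^{1/d_t}/2$ and $K^{d_t}\le n_tN_t^{d_t}$. Theorem 3 bounds $\alpha_t$ by a constant times the first term in the bracket. Theorem 3 and (11) bound $\gamma_t$ by a constant times the second.

If $n_t<1$, then $\alpha_t\le2UP_t(\Omega_t)^{1/2}\le2Un_t^{-r_t/d_t}P_t(\Omega_t)^{1/2}$. The covering number is $1$, so we may instead let $\beta_t$, and with it $\gamma_t$, tend to zero. Now apply (3). ∎

**Proof of Corollary 2.** Drop the index $t$. By (4), $P_t(\Omega)^{1/2}\le JsN^{-d/p}$. The chosen $n$ satisfies
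$$
n^{-r/d}sN^{-d/p}=\big(nN^{\bar d}/m\big)^{1/2}=m^{-\frac r{2r+d}}s^{\frac d{2r+d}}N^{\frac{pr\bar d-d^2}{p(2r+d)}}.
$$
Apply Theorem 5, using $N^d\le N^{\bar d}$, $J\ge1$ and $(3\sqrt\mu)^t\le3\omega_t$. When $m=2$, absorb the factor $1/\sqrt{\log2}$ into $C_t$. ∎
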